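\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\T}{\textnormal{T}\xspace}
\newcommand{\F}{\textnormal{F}\xspace}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Cliques and Tournaments in the Nonmonotone\\ Erd\H{o}s--Selfridge Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players take turns coloring the edges of $K_n$, and each may use either red or blue. One player wants a large monochromatic clique, no matter who colored its edges, and the other wants to prevent it. Random colorings and the Maker-Breaker clique game both suggest that the largest clique that can be forced has about $2\log_2 n$ vertices. The Erd\H{o}s--Selfridge Theorem for nonmonotone CNFs gives an upper bound of about $4\log_2 n$.

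We prove that neither constant is right. For large $n$, whoever starts, the answer lies between $(2+c)\log_2 n$ for an absolute constant $c>0$ and $(1+\sqrt2+o(1))\log_2 n$. The same bounds hold for forcing a transitive tournament when the players orient edges. The upper bound holds for every prescribed tournament, improving the bound $4\log_2 n+2$ of Clemens, Gebauer, and Liebenau.
\end{abstract}

\section{Introduction}

The best-known application of the Erd\H{o}s--Selfridge Theorem \cite{ES} is the clique game: Breaker can stop Maker from claiming a clique on $(2+o(1))\log n$ vertices of $K_n$. (All logarithms are base $2$.) This bound has two notable features:
\begin{itemize}
\item It is tight, as Beck proved \cite{Beck}.
\item It agrees with the size of the largest monochromatic clique in a random coloring, which is the source of Erd\H{o}s's lower bound on Ramsey numbers \cite{Erd}. This is a central example of the \emph{random graph intuition}, which predicts that perfect play and random play give about the same outcome.
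\end{itemize}
Rahman and Watson \cite{RW} extended the Erd\H{o}s--Selfridge Theorem to nonmonotone CNFs. In their game, a move chooses both a variable and its value. Player \T wants to satisfy the CNF, and player \F wants to falsify it. We ask what becomes of the clique game under these rules, when the CNF says ``there is no monochromatic $k$-clique.'' In other words, how good a Ramsey graph can \T build if an adversary makes every other move? We show that both features above are lost.

The CNF has $2\binom nk$ clauses of width $\binom k2$. By \cite{RW}, \F needs $\Omega(\sqrt2^{\,w})$ clauses of width $w$ to win, so \T wins for $k=(4+o(1))\log n$. If \T plays last then \F needs $\Omega(1.5^w)$ clauses, and the constant $4$ drops to about $3.42$. Counting clauses cannot do much better. The base $\sqrt2$ is optimal, and the base $1.5$ can be raised at most to the golden ratio, as conjectured in \cite{RW}, which would give about $2.88$.

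The same gap has come up in \emph{orientation games} \cite{BKS}, where the players direct the edges of $K_n$. Clemens, Gebauer, and Liebenau \cite{CGL} proved that any prescribed tournament on $(2-o(1))\log n$ vertices can be forced, and that none on at least $4\log n+2$ vertices can. They asked for the right constant for forcing every tournament, noting that the probabilistic analysis suggests $2$ \cite[Problem 4.4]{CGL}. The rule that both players may use both symbols also appears in the board game Order and Chaos, studied in \cite{BCG}.

\begin{theorem}[informal]
\F can force a monochromatic clique, or a transitive tournament, on $(2+\Omega(1))\log n$ vertices.
\end{theorem}

\begin{theorem}[informal]
\T can prevent monochromatic cliques, or any one prescribed tournament, on $(1+\sqrt2+o(1))\log n$ vertices.
\end{theorem}

Thus the random graph intuition fails in the leading constant. The reason is that \F can make two vertices behave as twins by copying \T's moves from one to the other. The upper bound, which has the longer proof, shows that against a suitable random strategy for \T, twins are essentially the only source of advantage for \F, even if he chooses them adaptively. We do not determine the exact constant, and we do not settle the golden ratio conjecture.

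\section{Results}

Throughout, $L=\log n$ and $V$ is the vertex set of $K_n$. There is one boolean variable for each edge. The players alternately pick an unassigned variable and give it either value, until all variables are assigned. In the \emph{coloring game} the two values are red and blue, and in the \emph{orientation game} they are the two directions of the edge. Our results hold whichever player moves first, and whichever player moves last.

\begin{definition}
A \emph{pattern} on $k$ vertices is a red/blue coloring of the edges of $K_k$ in the coloring game, and a tournament on $k$ vertices in the orientation game. A player can \emph{force} (or \emph{prevent}) a pattern if that player has a strategy ensuring that the final position contains a copy (or no copy) of it.
\end{definition}

\setcounter{theorem}{0}
\begin{theorem}[formal] \label{thm:lower}
There is a constant $c>0$ such that for all large $n$, \F has a strategy in the coloring game that guarantees a monochromatic clique on at least $(2+c)L$ vertices.
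\end{theorem}

\begin{theorem}[formal] \label{thm:upper}
Let $\kappa>1+\sqrt2$ and let $n$ be large enough in terms of $\kappa$. In either game, for any two patterns on $k\ge\kappa L$ vertices, \T can prevent both simultaneously.
\end{theorem}

\begin{observation}
Order $V$, and call a directed edge red if it points forward and blue if it points backward. Then the two games have the same moves, and every monochromatic clique is a transitive tournament.
\end{observation}

\begin{corollary} \label{cor:main}
For all large $n$:
\begin{itemize}
\item The largest size of a monochromatic clique that \F can guarantee is between $(2+c)L$ and $(1+\sqrt2+o(1))L$. The same holds for transitive tournaments.
\item The largest $k$ such that \F can force each tournament on $k$ vertices is between $(2-o(1))L$ and $(1+\sqrt2+o(1))L$.
\end{itemize}
\end{corollary}

\noindent (The lower bound in the second item is from \cite{CGL}. Theorem~\ref{thm:lower} does not improve it, since it only produces transitive tournaments.)

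\section{Lower bound}

We start with the idea. Take two vertices $u,u'$, called twins. For each other vertex $v$, a pairing strategy lets \F ensure that
\[ uv\text{ is red}\qquad\text{or}\qquad uv\text{ and }u'v\text{ are both blue}. \]
This is the gadget behind the Fibonacci construction in \cite{RW}. In a random coloring the two alternatives have probabilities $1/2$ and $1/4$, but here their frequencies add up to $1$. So one of them is unusually common. \F finds out which, and only then chooses the color in which to build most of his clique.

For that last step we use Beck's Advanced Weak Win Criterion \cite{Beck}, in the case $p=4$ of the statement in \cite[Theorem 2.1]{CGL}. For a set family $\cH$, let $\Phi(\cH)=\sum_{Z\in\cH}2^{-|Z|}$. Let $\cH^*$ consist of the unions of four distinct members of $\cH$ whose common intersection has at least two elements.

\begin{lemma}[Beck] \label{lem:beck}
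If $\Phi(\cH)/|X|>4+16\,\Phi(\cH^*)^{1/4}$, then Maker, moving first on the board $X$, can claim all elements of some member of $\cH$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\alpha>0$ be a small enough absolute constant, and let $a=\lceil\alpha L\rceil$. Split $V$ into a set $A$ of even size $(1+o(1))n^{1-4\alpha}$ and the rest, $B$. \F plays in three phases.

Given a set $M$ of disjoint ordered pairs of vertices of $A$, define two graphs on $M$. The pairs $(u,u')$ and $(w,w')$ are adjacent in $G_1$ if $uw$ is red, and in $G_2$ if all four edges between them are blue. Call a graph on $M$ \emph{dense} if every $X\subseteq M$ with $|X|\ge L^9$ induces average degree at least $2^{-10}|X|$.

\begin{claim} \label{clm:twins}
By playing inside $A$ until all its edges are colored, \F can ensure that there is such a set $M$ with $|M|=\Omega(|A|)$, with $uu'$ blue for every $(u,u')\in M$, and with $G_1$ and $G_2$ dense.
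\end{claim}

This is the first phase. In the second phase, \F plays between $A$ and $B$ until all those edges are colored. For $(u,u')\in M$ and $v\in B$, call $\{uv,u'v\}$ a gadget. Whenever \T makes the first move in a gadget, \F takes its other edge. Otherwise \F plays in an untouched gadget if there is one, and arbitrarily between $A$ and $B$ if not. In a gadget he always colors $uv$ red and $u'v$ blue.

\T touched at most $|A|^2=o(|M||B|)$ gadgets before this phase. Every other gadget ends with $uv$ red or with both edges blue. Since $2^{-5/6}+2^{-4/3}<1$, one of the following holds:
\begin{itemize}
\item $uv$ is red in at least a $2^{-5/6}$ fraction of the gadgets. Put $g=1$ and $\theta=5/6$.
\item Both edges are blue in at least a $2^{-4/3}$ fraction of the gadgets. Put $g=2$ and $\theta=4/3$.
\end{itemize}
Fix an alternative that holds, and call $(u,u')$ and $v$ \emph{neighbors} if their gadget is of that kind. Note that $2\theta-1=g-\frac13$. Let $\beta=2-(g-\frac16)\alpha$ and $b=\lfloor\beta L\rfloor$. For a set family $\cF$, let $\pi_s(\cF)$ be the largest fraction of its members that contain a common $s$-element set.

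\begin{claim} \label{clm:family}
There are a constant $\varepsilon>0$ and a nonempty family $\cF$ of $b$-element subsets of $B$ with the following properties. Each member lies in the common neighborhood of some $a$-clique of $G_g$, and uniformly for $s\le b$,
\[ \log\pi_s(\cF)\le-\max\bigl\{(1-1.5\alpha)sL,\ (1+\varepsilon)s^2/2\bigr\}+o(L^2). \]
\end{claim}

\begin{claim} \label{clm:finish}
In the third phase, \F can himself color all edges among some $b-o(L)$ vertices of a member of $\cF$.
\end{claim}

In the third phase \F uses red if $g=1$ and blue if $g=2$. The $a$-clique from Claim~\ref{clm:family} supplies $ga$ further vertices: the first vertex of each pair if $g=1$, and both vertices if $g=2$. The result is a monochromatic clique on $ga+b-o(L)=(2+\alpha/6-o(1))L$ vertices. So $c=\alpha/7$ works, and it remains to prove the three claims.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:twins}]
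Let $s=\lceil L^2\rceil$. By the Chernoff and union bounds, there is a reference coloring of the edges inside $A$ in which each color has at least $0.45s^2$ edges between any two disjoint $s$-sets. This gives at most $2n^{2s}$ edge sets $Z$, one for each color and each two such $s$-sets.

\F always uses the reference colors, and he chooses edges by the standard discrepancy potential (see \cite{Beck}). Give $Z$ potential $1.05^t\,0.95^f$ when \T and \F have taken $t$ and $f$ of its edges. \F takes an edge for which the sets containing it have the largest total potential. \T's reply adds no more potential than \F's move removed. So at the end each $Z$ has potential at most $3n^{2s}=2^{o(s^2)}$, which implies $f\ge0.48|Z|$. By averaging, in the actual coloring:
\begin{equation} \label{eq:dense}
\text{each color has density at least $1/5$ between disjoint subsets of $A$ of size at least $s$.}
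\end{equation}

Now choose a uniformly random perfect matching of $A$. Let $\cW$ be a family of $w$ disjoint subsets of $A$, each of size $1$ or $2$. For $U\subseteq A$, let $\cW(U)$ consist of the members that are disjoint from $U$ and completely joined to $U$ in blue. Call a vertex $u\in A$ \emph{bad} for $\cW'\subseteq\cW$ if $|\cW'(\{u\})|<\rho|\cW'|$. Call $\cW$ \emph{$\rho$-rich} if every $\cW'\subseteq\cW$ of size at least $\rho w$ has at most $2w$ bad vertices. Call a pair $U$ \emph{weak} if $|\cW(U)|<\rho^2w$. These notions do not depend on the matching.

Suppose $\cW$ is $\rho$-rich and $w\le\lceil L^6\rceil$. At most $2w$ vertices are bad for $\cW$. Any other vertex $u$ is in at most $2w$ weak pairs, by richness applied to $\cW(\{u\})$. So the probability that the matching contains $q=\lceil wL^2\rceil$ weak pairs avoiding the vertices bad for $\cW$ is at most
\[ \binom{2w|A|}{q}\Bigl(\frac2{|A|}\Bigr)^q\le\Bigl(\frac{4ew}{q}\Bigr)^q\le2^{-q}. \]
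There are at most $n^{2w}$ families of size $w$. Hence with probability $1-o(1)$, for $\rho\in\{\frac15,\frac1{26}\}$, every $\rho$-rich family of size $w\le\lceil L^6\rceil$ has only $O(wL^2)$ weak pairs in the matching. We use this twice.
\begin{itemize}
\item By \eqref{eq:dense}, any $\lceil L^3\rceil$ singletons form a $\frac15$-rich family. So all but $O(L^5)$ matching pairs are completely joined in blue to at least $\frac1{25}$ of them.
\item Therefore any $\lceil L^6\rceil$ matching pairs form a $\frac1{26}$-rich family. Indeed, if $\lceil L^3\rceil$ vertices were bad for a subfamily of size at least $L^6/26$, the density of joins between them would be both below $\frac1{26}$ and at least $\frac1{25}-o(1)$. So all but $O(L^8)$ matching pairs are completely joined in blue to at least $\frac1{676}$ of any such family.
\end{itemize}
Averaging over subfamilies of $X$ shows that $G_2$ is dense on the matching. Order each pair arbitrarily; then $G_1$ is dense by \eqref{eq:dense}. Also, at least $1/5$ of the matching edges are blue in expectation, so with probability at least $1/10$, at least $1/10$ of them are. Take a matching with all these properties, and let $M$ be its blue pairs.
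\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:family}]
We use dependent random choice (see \cite{FS}). In any $X\subseteq M$ of size at least $L^9$, at least $2^{-11}|X|$ members have degree at least $2^{-11}|X|$ in $G_g[X]$. By repeatedly picking such a member and passing to its $G_g$-neighborhood, we see that every $X$ of size at least $n^{12\alpha}$ contains at least $|X|^a2^{-11a^2}$ ordered $a$-cliques.

Define
\[ \beta_1=\frac{1-17\alpha}\theta,\qquad b_1=\lfloor\beta_1L\rfloor,\qquad \zeta=\theta\alpha+22\alpha^2,\qquad x=\tfrac12|M|2^{-\theta b_1}. \]
Then $\beta_1>0.7$, $\zeta\le1.5\alpha$, and $x\ge n^{12\alpha}$. Pick $P\in B^{b_1}$ uniformly, and let $X\subseteq M$ be its common neighborhood. By convexity $\mathbb E|X|\ge2x$, so $|X|\ge x$ with probability at least $x/|M|\ge n^{-1+17\alpha}/2$.

Call an $a$-tuple from $M$ \emph{poor} if it has fewer than $n^{-\zeta}|B|$ common neighbors in $B$. The expected number of poor tuples in $X$ is at most
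\[ |M|^an^{-\zeta b_1}\le2^{-\Omega(L^2)}\,x^a2^{-11a^2}, \]
because $22\alpha^2\beta_1>11\alpha^2$. Also, $P$ has a repeated entry with probability $O(L^2/n)$. Thus with probability at least $1/n$, the entries of $P$ are distinct and $X$ contains an $a$-clique that is not poor. This gives at least $2^{b_1L-o(L^2)}$ \emph{good} sets $P$ of size $b_1$.

For each good $P$, fix such a clique and a set $N_P$ of exactly $\lceil n^{1-\zeta}/2\rceil$ of its common neighbors outside $P$. Let $b_2=b-b_1\le1.3L$. Let $\cF$ consist of all sets $P\cup P'$ where $P$ is good and $P'$ is a $b_2$-subset of $N_P$. Each member arises in at most $2^b$ ways, so
\[ \log|\cF|\ge b_1L+(1-\zeta)b_2L-o(L^2). \]
A given $s$-set can be split between $P$ and $P'$ in at most $2^s$ ways. If $s_1$ of its vertices go to $P$ and $s_2$ to $P'$, there are at most $n^{b_1-s_1+(1-\zeta)(b_2-s_2)}$ completions. Hence
\[ \log\pi_s(\cF)\le-h(s)+o(L^2)\qquad\text{where}\qquad h(s)=\bigl(s-\zeta\min\{s,b_2\}\bigr)L. \]
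Clearly $h(s)\ge(1-1.5\alpha)sL$. Since $h$ is linear on $[0,b_2]$ and on $[b_2,b]$, we only need to check $h(s)\ge(1+\varepsilon)s^2/2$ at $s=b_2$ and $s=b$. At $b_2$ it follows from $b_2\le1.3L$. At $b$ it holds for some constant $\varepsilon>0$, because for small $\alpha$,
\[ \beta-\beta^2/2=(g-\tfrac16)\alpha+O(\alpha^2)\quad\text{exceeds}\quad\zeta(\beta-\beta_1)=(g-\tfrac13)\alpha+O(\alpha^2). \qedhere \]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:finish}]
We first pass to a spread subfamily, as in \cite{ALWZ}. Let $R$ be a maximal set contained in at least an $n^{-(1-1.75\alpha)|R|}$ fraction of $\cF$. Claim~\ref{clm:family} implies $|R|=o(L)$. Keep the members containing $R$, and delete $R$ from each. By maximality, the new family has $\pi_s\le n^{-(1-1.75\alpha)s}$.

So far \T has colored $O(|A|n)=O(n^{2-4\alpha})$ edges inside $B$, and \F has colored none. Only an $O(n^{-\alpha/2})$ fraction of the new family spans one of these edges. Discard those members too, and call the result $\cF'$. Its members have size $b'=b-o(L)$, and for small $\alpha$,
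\[ \pi_s(\cF')\le2n^{-0.96s}\qquad\text{and}\qquad\pi_s(\cF')\le2^{-(1+\varepsilon)s^2/2+o(L^2)}. \]
Let $\cH$ be the family of edge sets of the cliques on members of $\cF'$. The second bound with $s=b'$ gives $\Phi(\cH)\ge2^{\Omega(L^2)}$.

Four cliques with two common edges have three common vertices. Choose the cliques one at a time. Each after the first meets the union of the earlier ones in some $s\ge3$ vertices, and hence in at most $\binom s2$ edges. Therefore
\[ \Phi(\cH^*)\le\Phi(\cH)^4\,\Sigma^3\qquad\text{where}\qquad\Sigma=\sum_{s=3}^{b'}(3b)^s\,\pi_s(\cF')\,2^{\binom s2}. \]
For $s\le L$, the first bound makes each term at most $n^{-2.88+o(1)}$, since the logarithm of the resulting estimate is convex in $s$. For $s>L$, the second bound makes each term $2^{-\Omega(L^2)}$. So $\Sigma\le n^{-2.8}$ and $\Phi(\cH^*)^{1/4}\le n^{-2.1}\Phi(\cH)$. The board of uncolored edges has size at most $n^2$, so Lemma~\ref{lem:beck} applies.
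\end{proof}

\section{Upper bound}

A heuristic calculation explains the constant. Suppose \T plays random values, and \F copies each of her moves to a parallel edge at a twin vertex. There are about $n^{a+b}$ vertex sets made of $a$ pairs of twins and $b$ single vertices. Each becomes a monochromatic clique with probability about $2^{-(a^2+ab+b^2/2)}$. The largest value of $2a+b$ for which the expected number is at least $1$ is $(1+\sqrt2)L$.

The proof has to handle every other way of correlating moves. It must also allow \F to choose the twins after he has seen many of their edges.

\subsection{Notation}

Preventing a subpattern prevents the pattern, so we may assume $\kappa<3$ and $k=\lceil\kappa L\rceil$. Fix a deterministic strategy for \F. A \emph{round} is a \T move together with \F's reply, and \emph{time} counts completed rounds. An edge is \emph{played} once it has been assigned in a round. An opening move by \F or a closing move by \T belongs to no round, and we regard these (at most two) edges as unplayed forever.

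\paragraph{The random strategy.}
At the start of a round, for each literal $\ell$ on an unassigned edge, let $\sigma(\ell)$ be the literal that \F would make true if \T made $\ell$ true. The map $\ell\mapsto\overline{\sigma(\ell)}$ has a cycle $\ell_1,\ldots,\ell_m$, with indices modulo $m$. Fix one, and let $x_i$ be the edge of $\ell_i$. Note that $x_i\ne x_{i+1}$. \T picks $i$ uniformly and makes $\ell_i$ true, and so \F makes $\ell_{i+1}$ false.

We then record three \emph{links} between edges: $\{x_{i-1},x_i\}$, $\{x_i,x_{i+1}\}$, and $\{x_{i+1},x_{i+2}\}$. Links are symmetric and are never erased.

\paragraph{Weights.}
Let $C$ be a set of literals on distinct edges. At a given time, $C$ is \emph{alive} if all its literals on played edges are true. The \emph{weight} of an edge of $C$ is
\begin{itemize}
\item $0$ if it is unplayed,
\item $1/2$ if it is played and is linked to another edge of $C$,
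\item $1$ otherwise.
\end{itemize}
The weight of $C$ is the sum over its edges. Deleting literals from $C$ cannot decrease the weight of a remaining edge.

\begin{lemma} \label{lem:random}
The random strategy has the following properties.
\begin{itemize}
\item[(i)] At any fixed time, $C$ is alive with weight at least $w$ with probability at most $2^{-w}$.
\item[(ii)] Given any history, $u$ specified literals on distinct unplayed edges are all true at the end with probability at most $2^{-(u-2)/2}$.
\item[(iii)] With probability $1-o(1)$, no edge ever has more than $5k$ links.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one round. Let $\eta_j=0$ if $x_j$ is not an edge of $C$. Otherwise let $\eta_j$ be positive if $\ell_j\in C$ and negative if $\overline\ell_j\in C$. Its absolute value is $1/2$ if $x_{j-1}$ or $x_{j+1}$ is an edge of $C$, and $1$ if not. Then $|\eta_j-\eta_{j+1}|\le1$ for all $j$.

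When \T picks $i$, define the round's multiplier to be $0$ if a literal of $C$ becomes false, and $2^{|\eta_i|+|\eta_{i+1}|}=2^{\eta_i-\eta_{i+1}}$ otherwise. In both cases it is at most $1+\eta_i-\eta_{i+1}$, using $2^s\le1+s$ for $0\le s\le1$. These bounds average to $1$ around the cycle, so the product of the multipliers is a supermartingale. If $C$ is alive with weight $w$, the product is at least $2^w$. Markov's inequality gives (i). Starting the product at a later time gives (ii), since at least $u-2$ of the edges will be played.

For (iii), fix an edge that occurs $d$ times in the cycle. Its occurrences are not consecutive, so it is played for exactly $2d$ choices of $i$. It takes part in one of the round's links for at most $4d$ choices. So whenever it takes part in a link, it is played with conditional probability at least $1/2$. With probability at least $1-n^{-3}$, it therefore gains links in at most $\lceil3L\rceil$ rounds, at most three in each. A union bound over the edges finishes the proof.
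\end{proof}

\paragraph{Boxes.}
Fix a pattern $H$ on $[k]$. Let $\phi$ be an injective map from a subset of $[k]$ to $V$, and let $E$ be a set of pairs in its domain. Write $C(\phi,E)$ for the set of literals saying that the edges $\phi(e)$, $e\in E$, agree with $H$.

A \emph{box} $D$ consists of:
\begin{itemize}
\item A family $I$ of disjoint subsets of $[k]$, each of size $1$, $2$, or $3$, called \emph{classes}. The least element of a class is its \emph{leader}.
\item A set $E$ of pairs, each joining two different classes.
\item For each $i\in I$, a nonempty set $D_i$ of injective maps from $i$ to $V$, such that each vertex is in the image of at most $k^9$ of them. In particular $|D_i|\le n^2$.
\end{itemize}
We write $\phi\in D$ if $\phi$ is an injective map on $\bigcup I$ whose restriction to each class $i$ lies in $D_i$. A class $i$ is \emph{fixed} if $|D_i|=1$, and \emph{free} otherwise. A \emph{sub-box} is obtained by shrinking the sets $D_i$.

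Call $\phi\in D$ alive if $C(\phi,E)$ is alive, and give each $e\in E$ the weight of $\phi(e)$ in $C(\phi,E)$. For sets of classes $J$ and $Y$, let $w_\phi(J)$ be the total weight of the pairs of $E$ inside $\bigcup J$. Let $c_\phi(i,Y)$ be the total weight of the pairs of $E$ joining the leader of $i$ to $\bigcup Y$. Writing $x^+=\max\{x,0\}$, define
\begin{equation} \label{eq:lambda}
\Lambda_D(\phi)=\max_J\Bigl[\,\sum_{i\in J}\bigl(L-c_\phi(i,I\setminus J)\bigr)^+-w_\phi(J)\Bigr],
\end{equation}
where $J$ ranges over all sets of free classes. Always $0\le\Lambda_D(\phi)\le k^2$. Informally, the bracket predicts the logarithm of the number of ways to place the classes of $J$ once the other classes are placed.

\subsection{T's win}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that the random strategy produces a copy of $H$ with probability $o(1)$, uniformly in $H$ and in \F's strategy. The random strategy does not depend on $H$. So no strategy of \F guarantees that one of two given patterns appears, and since the game is finite, \T can prevent both.

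\begin{claim} \label{clm:cover}
At any time when every edge has at most $5k$ links, there is a collection of $2^{o(k^2)}$ boxes such that every injective $\phi:[k]\to V$ lies in one of them for which:
\begin{itemize}
\item The classes partition $[k]$, and $E$ contains all pairs joining different classes.
\item Only $o(k^2)$ pairs $e$ joining two free singleton classes have $\phi(e)$ linked to another edge inside $\phi([k])$.
\end{itemize}
\end{claim}

\begin{claim} \label{clm:count}
With probability $1-o(1)$, at every time, for every box $D$ and every $\lambda$, at most $2^{\lambda+o(k^2)}$ maps $\phi\in D$ are alive and have $\Lambda_D(\phi)\le\lambda$.
\end{claim}

Let $\gamma>0$ be small in terms of $\kappa$. Call an injective $\phi:[k]\to V$ \emph{critical} if $C(\phi,\binom{[k]}2)$ is alive and its number $u$ of unplayed edges satisfies $\gamma k^2-2<u\le\gamma k^2$. Each round plays two edges, so every copy of $H$ in the final position was critical at some time.

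Let $\phi$ be critical, and let $D$ be its box from Claim~\ref{clm:cover}. We show that $\Lambda_D(\phi)\le\gamma k^2/2.2$. Take a set $J$ of free classes that covers $z$ elements and includes $b$ singletons, so $|J|\le(z+b)/2$. Let $y=k-z$. For $i\in J$, let $u_i$ count the pairs from the leader of $i$ to $[k]\setminus\bigcup J$ whose images are unplayed. Then $c_\phi(i,I\setminus J)\ge(y-u_i)/2$ and $\sum_iu_i\le u$.
\begin{itemize}
\item Suppose $y\ge2.2L$. The function $(L-(y-u_i)/2)^+$ is convex in $u_i$, equals $0$ at $u_i=0$, and equals $L$ at $u_i=y$. So it is at most $Lu_i/y\le u_i/2.2$, and the bracket in \eqref{eq:lambda} is at most $u/2.2$.
\item Suppose $y<2.2L$, so $z>0.2L$. Let $d=(L-y/2)^+$. Since $z\ge\kappa L-y\ge\kappa(L-y/2)$, we have $d\le z/\kappa$. By Claim~\ref{clm:cover}, $w_\phi(J)\ge(z^2+b^2)/4-u-o(k^2)$. Up to an additive $2u+o(k^2)$, the bracket is therefore at most
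\[ \frac{(z+b)d}2-\frac{z^2+b^2}4~\le~\frac{2zd+d^2-z^2}4~\le~-\frac{\kappa^2-2\kappa-1}{4\kappa^2}\,z^2. \]
We have $\kappa^2-2\kappa-1>0$ because $\kappa>1+\sqrt2$. So the bracket is negative if $\gamma$ is small enough.
\end{itemize}
By the two claims and Lemma~\ref{lem:random}(iii), with probability $1-o(1)$ there are never more than $2^{\gamma k^2/2.2+o(k^2)}$ critical maps. Condition on the history up to any time at which this bound holds. By Lemma~\ref{lem:random}(ii), the probability that a currently critical map ends as a copy of $H$ is at most
\[ 2^{\gamma k^2/2.2+o(k^2)}\cdot2^{-(\gamma k^2-4)/2}=2^{-\Omega(k^2)}. \]
Summing over at most $n^2$ times proves the theorem, given the two claims.
\end{proof}

\subsection{Finding the twins}

\begin{proof}[Proof of Claim~\ref{clm:cover}]
Let $K=\phi([k])$. Call $S\subseteq K$ \emph{closed} if every edge inside $K$ that is linked to an edge inside $S$ is itself inside $S$. Let $\cl(S)$ be the smallest closed superset of $S$.

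For distinct $u,x\in V\setminus S$, write $u\sim_Sx$ if $us$ is linked to $xs'$ for some $s,s'\in S$. This defines a graph of maximum degree at most $5k^2$. For closed $S$, let $B(S)$ be the set of vertices of $K\setminus S$ with no $\sim_S$-neighbor in $K\setminus S$. If $S\subseteq S'$ are closed then $B(S')\subseteq B(S)$. Indeed, if $u\sim_Sx$ with $u,x\in K$ and $u\notin S'$, then $x\notin S'$ by closedness, so $u\sim_{S'}x$.

Start with $S=\emptyset$. As long as some nonempty $R\subseteq K$ satisfies
\[ |B(\cl(S\cup R))|\le|B(S)|-k^{0.05}|R|, \]
replace $S$ by $\cl(S\cup R)$. The final $S$ is the closure of at most $k^{0.95}$ vertices. Let $B=B(S)$.

We show that only $O(k^{1.95})$ edges inside $B$ are linked to another edge inside $K$. For each such edge $uv$, choose one linked edge $xy$ inside $K$. If the two edges meet, name the vertices so that $v=y$. Thus $u\notin\{x,y\}$ in all cases, and we have:
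\begin{equation} \label{eq:leave}
\text{if $S'$ is closed and contains $v$ and $y$, then $u\notin B(S')$.}
\end{equation}
This is because either $u\in S'$, or else $x\notin S'$ and $u\sim_{S'}x$. When the two edges are disjoint, \eqref{eq:leave} also holds with $u$ and $v$ exchanged.

For $y\in K$, let $\Gamma_y$ be the graph of the edges $uv$ whose chosen edge is disjoint from $uv$ and has $y$ as its second vertex. Let $R$ contain each vertex of $K$ independently with probability $k^{-0.1}$. With positive probability, $|R|\le2k^{0.9}$ and the following hold for all $y$ and $v$:
\begin{itemize}
\item If $\Gamma_y$ has a matching of size at least $k^{0.3}$, then $R$ contains both ends of an edge of $\Gamma_y$. Hence $y\in\cl(S\cup R)$.
\item If $v$ has degree at least $k^{0.3}$ in $\Gamma_y$, then $R$ contains a $\Gamma_y$-neighbor of $v$. Hence $y\in\cl(S\cup R\cup\{v\})$.
\end{itemize}
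If $\Gamma_y$ has no such matching, then it has a vertex cover of size at most $2k^{0.3}$. In that case all but $2k^{0.6}$ of its edges have an end of degree at least $k^{0.3}$. By \eqref{eq:leave}, all but $2k^{1.6}$ of the edges we are counting can therefore be written as $uv$ with $u\in B\setminus B(\cl(S\cup R\cup\{v\}))$. Since the process has stopped, each $v$ has at most $k^{0.05}(|R|+1)$ such vertices $u$. This gives the bound $O(k^{1.95})$.

Now we build the box. Each element of $\phi^{-1}(S)$ is a fixed singleton class. Each element of $\phi^{-1}(B)$ is a singleton class that may be mapped anywhere in $V$. The graph $\sim_S$ on $K\setminus(S\cup B)$ has no isolated vertex, so it has a spanning forest of stars with at least two vertices each. Split each star into sets of size $2$ or $3$, and take their preimages as the remaining classes. For such a class $i$, let $D_i$ contain all injective maps into $V\setminus S$ whose values are pairwise within distance $2$ in $\sim_S$. A vertex lies in the image of $O(k^8)$ of these maps, as required.

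The box is determined by $S$ together with $k^{O(k)}$ choices for the classes and the fixed values. To specify $S$, list its at most $k^{0.95}$ initial vertices. Then name each further vertex by an edge among the earlier vertices, one of that edge's links, and an endpoint. In total there are $n^{k^{0.95}}k^{O(k)}=2^{o(k^2)}$ boxes.
\end{proof}

\subsection{Counting partial copies}

There are too many boxes for a direct union bound. We will instead count long sequences of maps from the same box, so that the cost of describing the box is shared among them.

\begin{proof}[Proof of Claim~\ref{clm:count}]
We use two properties of the random play, which we prove afterward. A \emph{star type} consists of a set $X$ of at most $k$ vertices and, for each $x\in X$, a required color or a required direction (toward or away from $x$). For each $v\notin X$, it defines a set $C_v$ of literals on the edges $vx$.

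\begin{proposition} \label{prop:star}
With probability $1-o(1)$, at every time, for every star type and every $c\in\{0,\frac12,1,\ldots,k\}$, at most $k^62^{(L-c)^+}$ vertices $v$ have $C_v$ alive with weight at least $c$.
\end{proposition}

Let $\cA$ be a set of injective maps from a common subset of $[k]$ to $V$, and let $G_0$ be a set of pairs in that subset. Call a sequence $\phi_1,\ldots,\phi_t\in\cA$ \emph{$w$-scattered} if there are $G_1,\ldots,G_t\subseteq G_0$ such that:
\begin{itemize}
\item $|G_0\setminus G_j|\le k^{1.6}$ for each $j$.
\item The edge sets $\phi_j(G_j)$ are disjoint, and there are no links between different ones.
\item Each $C(\phi_j,G_j)$ is alive with weight at least $w$.
\end{itemize}

\begin{proposition} \label{prop:scatter}
Before the game, fix any rule for decoding bit strings into pairs $(\cA,G_0)$. With probability $1-o(1)$, the following holds at every time, for every $t\ge1$ and every integer $w$ with $|w|\le k^2$. Each pair encoded by a string of length $t$ has at most $(|\cA|\,2^{-w+k^{1.7}})^t$ sequences of length $t$ that are $w$-scattered.
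\end{proposition}

Our decoding rule is described in Step 2. Assume the conclusions of both propositions and of Lemma~\ref{lem:random}(iii), and fix a time. Let $\delta$ be a small constant with $1/\delta$ an integer. Let $f(D)$ be the number of free classes of $D$, and let $\cC$ be the set of alive $\phi\in D$ with $\Lambda_D(\phi)\le\lambda$. We may assume $\cC\ne\emptyset$, so $\lambda\ge0$. We prove by induction on $h=0,\ldots,2/\delta$ that for large $n$,
\begin{equation} \label{eq:induct}
\text{if all }|D_i|\le n^{h\delta},\quad\text{then}\quad\log|\cC|\le\lambda+2\delta Lf(D)+3h\delta^2k^2.
\end{equation}
The case $h=2/\delta$ gives $\log|\cC|\le\lambda+7\delta k^2$ for every box. Since $\delta$ is arbitrary, this proves the claim. The case $h=0$ is immediate, so let $h\ge1$ and $N=n^{h\delta}$.

\medskip\noindent\emph{Step 1: Passing to a spread sub-box.}
Let $q(D)=\delta^2\sum_i\log|D_i|+2\delta Lf(D)$. Choose a sub-box $D'$ maximizing $\log|\cC\cap D'|-q(D')$, and let $\cC'=\cC\cap D'$. Maximality gives:
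\begin{itemize}
\item[(a)] $\log|\cC|\le\log|\cC'|+2\delta L\,(f(D)-f(D'))+\delta^2k^2$.
\item[(b)] Every free class of $D'$ has $|D'_i|\ge n^{2\delta}$. Otherwise we would gain by fixing its most common value.
\item[(c)] If $s$ of the sets $D'_i$ are each shrunk to at most a $\rho$ fraction of their size, then at most a $\rho^{\delta^2s}$ fraction of $\cC'$ remains.
\end{itemize}
From now on, ``free'' and ``fixed'' refer to $D'$. Note that $\Lambda_{D'}\le\Lambda_D$ on $\cC'$.

\medskip\noindent\emph{Step 2: Removing the largest classes.}
Define the \emph{size} of a pair of $E$ joining classes $i$ and $j$ to be $|D'_i||D'_j|$. Split $(N,Nn^\delta]$ into $\delta^{-2}$ intervals of the form $(W,Wn^{\delta^3}]$, and pick one that contains the sizes of at most $\delta^2k^2$ pairs. Let $G$ be the set of pairs of size greater than $W$, and let $G_0\subseteq G$ be the set of those of size greater than $Wn^{\delta^3}$.

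Let $Y$ be the set of fixed classes, and let $Q$ be the set of classes with $|D'_i|>Nn^{-\delta}$. All classes in $Q$ are free. No pair in $G$ touches $Y$. By (b), every pair of $E$ joining a class in $Q$ to another free class is in $G$. Let $D''$ be the box obtained from $D'$ by deleting the pairs in $G$, the classes in $Q$, and all pairs touching $Q$. Its sets have size at most $n^{(h-1)\delta}$.

By pigeonholing, there is $\cC_1\subseteq\cC'$ with $|\cC_1|\ge k^{-O(k)}|\cC'|$ on which the total weight $\omega$ of $G$ and the numbers $c_i=c_\phi(i,Y)$, $i\in Q$, are all constant. Let $\mu=\sum_{i\in Q}(L-c_i)^+$. For $\phi\in\cC_1$, the restriction $\phi''\in D''$ is alive, and
\begin{equation} \label{eq:restrict}
\Lambda_{D''}(\phi'')\le\lambda-\mu+\omega.
\end{equation}
To see this, let $J''$ be a set of free classes of $D''$. The bracket \eqref{eq:lambda} for $\phi$ with $J=J''\cup Q$ is at most $\lambda$. Each pair occurs in that expression at most once, so setting the weights on $G$ to zero raises it by at most $\omega$. What remains is $\mu$ plus the bracket for $J''$ in $D''$, computed with the old weights. The weights in $D''$ are at least as large, which can only lower that bracket. This proves \eqref{eq:restrict}.

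Let $\lambda''=\min\{k^2,\lceil\lambda-\mu+\omega\rceil\}$, and let $\cC''$ be the set of all alive maps in $D''$ with $\Lambda_{D''}\le\lambda''$. For $i\in Q$, let $D_i^*$ be the set of restrictions to $i$ of members of $\cC_1$. The classes in $Y$ are fixed, so the pairs of $E$ from the leader of $i$ to $\bigcup Y$ define one star type. By Proposition~\ref{prop:star} and the definition of a box, $|D_i^*|\le k^{15}2^{(L-c_i)^+}$.

Let $\cA$ be the set of injective maps in $\cC''\times\prod_{i\in Q}D_i^*$. Then $\cC_1\subseteq\cA$, and the induction hypothesis for $D''$ gives
\begin{equation} \label{eq:ambient}
\log|\cA|\le\lambda+\omega+2\delta Lf(D')+3(h-1)\delta^2k^2+o(k^2).
\end{equation}
The pair $(\cA,G_0)$ can be computed from the following data:
\begin{itemize}
\item The box $D''$, the sets $D_i^*$, the set $G_0$, and the integer $\lambda''$. These take $O(k^2N)$ bits.
\item For every edge that can be the image of a pair of $D''$: whether it is played, its value if so, and its links. There are at most $k^2W$ such edges, and each takes $O(k^2)$ bits.
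\end{itemize}
Our decoding rule reads data of this form and performs that computation. The rule itself does not depend on the play. After padding, $(\cA,G_0)$ is encoded by a string of length $t=\lceil k^5W\rceil$.

\medskip\noindent\emph{Step 3: Building scattered sequences.}
Suppose fewer than $t$ members of $\cC_1$ have been chosen. Call an edge \emph{old} if it equals or is linked to an edge inside the image of a chosen map. There are at most $k^{O(1)}W$ old edges.

For classes $i,j$ joined by a pair in $G_0$, say that $d\in D'_i$ and $d'\in D'_j$ \emph{clash} if an old edge joins their images. Let $\rho=n^{-\delta^3/3}$. By the definition of a box, the number of clashing pairs $(d,d')$ is at most
\[ k^{O(1)}W\le\rho^2|D'_i||D'_j|/k. \]
Call $d\in D'_i$ \emph{popular} if it clashes with more than a $\rho$ fraction of some $D'_j$. At most a $\rho$ fraction of $D'_i$ is popular.

Let $s=\lceil\sqrt k\rceil$. Reject a map if it has popular values on $s$ classes, or if one of its unpopular values clashes with $s$ of its other values. The rejected maps are covered by at most $2^k(1+kn^2)$ sub-boxes, each of which shrinks $s$ sets to at most a $\rho$ fraction. By (c), they form a $2^{-\Omega(k^{1.5})}$ fraction of $\cC'$. So at least half of $\cC_1$ is not rejected.

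A map that is not rejected has at most $2sk$ clashing pairs of classes. It therefore sends at most $18sk\le k^{1.6}$ pairs of $G_0$ to old edges. Choose any such member of $\cC_1$ as the next map $\phi_j$, and let $G_j$ consist of the other pairs of $G_0$. Then $C(\phi_j,G_j)$ is alive with weight at least $w=\lfloor\omega-\delta^2k^2-k^{1.6}\rfloor$.

This produces at least $(|\cC_1|/2)^t$ sequences that are $w$-scattered. By Proposition~\ref{prop:scatter},
\[ \log|\cC'|\le\log|\cC_1|+o(k^2)\le\log|\cA|-\omega+\delta^2k^2+o(k^2). \]
Combining this with (a) and \eqref{eq:ambient} gives \eqref{eq:induct} for large $n$. Only the two propositions remain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Fix a time, a star type, and $c$, and let $m=\lceil k^32^{(L-c)^+}\rceil$. The sets $C_v$ use disjoint edges. If every edge has at most $5k$ links, then each $C_v$ has links to at most $5k^2$ others. So a violation yields $m$ alive sets $C_v$, each of weight at least $c$, with no links between them. Their union is alive with weight at least $cm$. By Lemma~\ref{lem:random}(i), such a union exists with probability at most
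\[ \binom nm2^{-cm}\le(e/k^3)^m\le2^{-k^3}. \]
There are $2^{O(k^2)}$ choices of time, star type, and $c$. A union bound and Lemma~\ref{lem:random}(iii) finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scatter}]
Fix a time, a value of $w$, and a string of length $t$. There are at most $(|\cA|\,2^{O(k^{1.6}\log k)})^t$ choices for the maps $\phi_j$ and the sets $G_j$. If a choice witnesses a $w$-scattered sequence, then $\bigcup_jC(\phi_j,G_j)$ is a set of literals on distinct edges that is alive with weight at least $tw$. By Lemma~\ref{lem:random}(i), this has probability at most $2^{-tw}$. By Markov's inequality, the claimed bound fails with probability at most $2^{-tk^{1.7}/2}$. Summing over the $2^t$ strings, $O(k^2)$ values of $w$, at most $n^2$ times, and all $t\ge1$ gives $o(1)$.
\end{proof}

\end{document}
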